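\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Linearized stability for the KdV--KdV system]{Linearized Stability and Gramian Stabilization of the Nonlinear Boussinesq System of KdV--KdV Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
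\subjclass[2020]{Primary: 93D15, 35Q53. Secondary: 93B05, 35B35}
\keywords{KdV--KdV system, linearized stability, Gramian-based method, normal form, boundary control}

\begin{abstract}
We consider the nonlinear Boussinesq system of KdV--KdV type on a bounded interval, with a linear state feedback acting through any of six boundary data. The spectral coefficients of the feedback are assumed to satisfy a decay condition. Such a closed loop has no Kato smoothing, and we show that its flow is not uniformly continuous near the origin. Nevertheless, in $H^s$ with $1/2<s<3/2$, it is locally well posed and the eigenvalues of its linearization decide its local exponential stability. At every noncritical length, Urquiza's Gramian feedback with a single Neumann or Dirichlet input makes small solutions of the nonlinear system decay exactly at the prescribed rate, and the closed loop is topologically conjugate to a linear one near the origin. At these lengths we also obtain local exact controllability. The proofs rest on a normal form in which the loss of derivative is reduced to a phase driven by the mean elevation of the fluid.
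\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Among the models derived by Bona, Chen and Saut \cite{BCS} for long surface waves travelling in both directions is the \textit{Boussinesq system of KdV--KdV type}
\begin{equation}\label{sys}
\begin{cases}
\eta_t+w_x+w_{xxx}+(\eta w)_x=0, & x\in(0,L),\\
w_t+\eta_x+\eta_{xxx}+ww_x=0, & x\in(0,L).
\end{cases}
\end{equation}
The unknowns are the surface elevation $\eta$ and a horizontal velocity $w$. As in \cite{CPR}, we impose
\begin{equation}\label{bc}
\begin{cases}
\eta_x(0,t)=f^1(t),\quad \eta(0,t)=f^3(t),\quad \eta(L,t)=f^5(t),\\
w_x(L,t)=f^2(t),\quad w(L,t)=f^4(t),\quad w(0,t)=f^6(t).
\end{cases}
\end{equation}
A control $f=(f^1,\dots,f^6)$ \textit{acts through} a nonempty set $P\subset\{1,\dots,6\}$ if $f^p=0$ for $p\notin P$. For instance, $P=\{4\}$ means that only the velocity at the right end is driven.

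When $f=0$ the linearized system conserves the $L^2$ norm and is reversible. This makes it well suited to linear feedback design. However, it has no Kato smoothing effect, which is the usual way to recover the derivative lost in the nonlinear terms. We are thus led to the following question.

\medskip\noindent
\textit{{\bf Linearization Problem:} Suppose that a feedback law, such as the Gramian one, stabilizes the linearization of \eqref{sys}--\eqref{bc}. Does the same law define a well-posed nonlinear closed loop, and does it stabilize it?}

\subsection{Previous results}
Pazoto and Rosier \cite{PR} stabilized \eqref{sys} by dissipative boundary conditions, which create a smoothing effect. Boundary damping with a delay was recently treated in \cite{CCGM}, and local rapid stabilization by backstepping with two Neumann controls was studied in \cite{CG}. Concerning \eqref{bc}, let
\[
\mathcal N=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}:\ k,l\in\mathbb N^*\Big\}.
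\]

\noindent
\textit{{\bf Theorem A} (Capistrano--Filho, Pazoto and Rosier \cite{CPR}). With one or two inputs, the linearization of \eqref{sys}--\eqref{bc} is exactly controllable if and only if $L$ avoids an explicit set depending on $P$. This set is $\mathcal N$ for $P=\{1\},\{2\}$, and a larger discrete set for $P=\{3\},\{4\}$. If $P=\{2\}$ and $L\notin\mathcal N$, the nonlinear system is locally exactly controllable in $L^2$, and it is locally exponentially stabilized by $f^2=-a\eta_x(L,t)$, $a>0$.}

\medskip
Both nonlinear statements use the smoothing produced by this damping. Nonlinear controllability with the other inputs is mentioned in \cite{CPR}, for smoother data, but is not proved there. Our starting point is the following application of the Gramian method of Komornik \cite{K} and Urquiza \cite{U}.

\medskip\noindent
\textit{{\bf Theorem B} (Capistrano--Filho, Cerpa and Gallego \cite{CCG}). Let $P=\{1\}$, $L\notin\mathcal N$ and $\omega>0$. Under the Gramian feedback $F_\omega$, the solutions of the linearized system decay like $e^{-2\omega t}$ in the spectral Sobolev space of order one.}

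\medskip
The nonlinear case is left open in \cite[Section 6]{CCG} because of the missing smoothing. The same obstacle was met for the scalar KdV equation in \cite{CC}; see also \cite[Section 4]{CSZ}. Coron and L\"u \cite{CL} avoided it by designing another feedback with a dissipative target system. Nguyen \cite{N1,N2} used Gramians for nonlinear equations by means of dynamic laws, or of static laws understood along trajectories. Here we keep the static law and add no damping.

\subsection{Main results and outline of the work}
We write $y=(\eta,w)$, $H^s=H^s(0,L)^2$, $L^2=H^0$, $\jp n=1+|n|$ and
\[
\cA y=-(w'+w''',\eta'+\eta'''),\qquad
\tr y=\big(\eta'(0),w'(L),\eta(0),w(L),\eta(L),w(0)\big).
\]
The restriction $A$ of $\cA$ to $\{y\in H^3:\tr y=0\}$ is real and skew-adjoint, with compact resolvent \cite{CPR}. We fix an orthonormal basis $(e_n)_{n\in I}$ with
\[
Ae_n=i\lambda_ne_n,\qquad e_{-n}=\overline{e_n},\qquad (\lambda_n)\text{ nondecreasing},
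\]
where $I$ is $\Z$ or $\Z\setminus\{0\}$ according to the parity of $\dim\ker A$. The control operator $B:\R^6\to D(A)'$ is defined by
\[
B^*(\varphi,\psi)=\big(-\psi'(0),\varphi'(L),\psi''(0),-\varphi''(L),-\psi''(L),\varphi''(0)\big).
\]
We obtain $B_P^*$ by replacing the components outside $P$ by zero. The nonlinearity is described by
\[
q(y,\tilde y)=\tfrac12(\eta\tilde w+\tilde\eta w,\,w\tilde w),\qquad
(Q(y,\tilde y),e)=\int_0^Lq(y,\tilde y)\cdot\overline{e'}\,dx\quad(e\in D(A)).
\]
The dot is always bilinear. For continuous $f$, a \textit{solution} of \eqref{sys}--\eqref{bc} is a real function $y$, continuous in time with values in $H^s$, which satisfies the four Dirichlet conditions and
\begin{equation}\label{weak}
\dot y=Ay+Bf+Q(y,y)\quad\text{in }D(A)'.
\end{equation}
This is the usual formulation by transposition. \textit{Throughout the paper, $1/2<s<3/2$.}

\begin{definition}
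Put $r_1=r_2=1$ and $r_3=\dots=r_6=2$. A real bounded linear map $F=(F^1,\dots,F^6):L^2\to\R^6$ is \emph{admissible} if, for some $C_F>0$,
\[
|F^pe_n|\le C_F\jp n^{-r_p}\qquad(n\in I,\ 1\le p\le6).
\]
Its state space is $X_F^s=\{y\in H^s:(\tr y)^p=F^py\text{ for }p\ge3\}$. Its \emph{spectral abscissa} $\alpha(F)$ is the supremum of $\re\mu$ over the eigenvalues of the problem $\cA y=\mu y$, $\tr y=Fy$, $y\in H^3$.

The length $L$ is \emph{noncritical for $P$} if $B_P^*e\ne0$ for every eigenfunction $e$ of $A$.
\end{definition}

By Proposition \ref{eig} below, the laws $F^py=\int_0^Lk_p\cdot y\,dx$ are admissible if $k_1,k_2\in H^1$ and $k_3,\dots,k_6\in H^2\cap H_0^1$. Exact controllability of the linear system implies noncriticality, so every length allowed in Theorem A is noncritical.

\begin{thm}\label{wp}
Let $L>0$ and let $F$ be admissible. For every $\rho>0$ there is $\tau>0$ such that, for $y_0\in X_F^s$ with $\|y_0\|_{H^s}\le\rho$, system \eqref{sys}--\eqref{bc} with $f=Fy$ and $y(0)=y_0$ has a unique solution in $C([-\tau,\tau];X^s_F)$. It depends continuously on $y_0$. For all sufficiently small $t>0$, the map $y_0\mapsto y(t)$ is not uniformly continuous on any neighborhood of $0$ in $X_F^s$.
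\end{thm}

The last assertion rules out the usual contraction argument in $X^s_F$, which would give a Lipschitz flow. Our main result is that Lyapunov's first method remains valid.

\begin{thm}\label{lyap}
Let $L>0$, let $F$ be admissible and consider \eqref{sys}--\eqref{bc} with $f=Fy$.
\begin{enumerate}
\item[(i)] If $0<\nu<-\alpha(F)$, there is $C>0$ such that, for all sufficiently small $y_0\in X^s_F$, the solution exists for $t\ge0$ and
\begin{equation}\label{decay}
\|y(t)\|_{H^s}\le Ce^{-\nu t}\|y_0\|_{H^s},\qquad t\ge0.
\end{equation}
\item[(ii)] If \eqref{decay} holds with some $C,\nu>0$ for all small $y_0\in X^s_F$, then $\nu\le-\alpha(F)$.
\item[(iii)] If $\alpha(F)>0$, the origin is unstable in the sense of Lyapunov.
\end{enumerate}
\end{thm}

The Gramian feedback acting through $P$ is
\begin{equation}\label{gram}
F_\omega=-B_P^*\Lambda_\omega^{-1},\qquad
\Lambda_\omega=\int_0^\infty e^{-2\omega t}e^{-tA}B_PB_P^*e^{tA}\,dt .
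\end{equation}
For this law we can describe the local dynamics completely.

\begin{thm}\label{rapid}
Let $L$ be noncritical for $P$ and let $\omega>0$. Then $F_\omega$ is admissible. There are $C>0$ and a forward invariant open neighborhood $\mathcal U$ of $0$ in $X^s_{F_\omega}$ such that the solutions of \eqref{sys}--\eqref{bc} with $f=F_\omega y$ and $y_0\in\mathcal U$ satisfy
\begin{equation}\label{two}
C^{-1}e^{-2\omega t}\|y_0\|_{H^s}\le\|y(t)\|_{H^s}\le Ce^{-2\omega t}\|y_0\|_{H^s},\qquad t\ge0.
\end{equation}
Moreover, there is a homeomorphism $\Psi$ from $\mathcal U$ onto an open ball centered at $0$ in $H^s_0$ with
\[
\Psi(y(t))=e^{-2\omega t}e^{tA}\Psi(y_0),\qquad t\ge0.
\]
If $L$ is critical for $P$, no admissible feedback acting through $P$ gives \eqref{decay}, with $\nu>0$, for all small data.
\end{thm}

The case $P=\{1\}$, $s=1$ solves the problem left open in \cite{CCG}, with the feedback designed there. The method also carries the linear part of Theorem A over to the nonlinear system, including the cases where only Dirichlet inputs are available.

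\begin{thm}\label{control}
Let $L$ be noncritical for $P$ and let $\tau>0$. For all sufficiently small real $y_0,y_1\in H_0^s$ there are a continuous control $f$ acting through $P$ and a solution $y\in C([0,\tau];H^s)$ of \eqref{sys}--\eqref{bc} with $y(0)=y_0$ and $y(\tau)=y_1$.
\end{thm}

The idea behind these results is the following. After a linear and a quadratic change of unknown, only one term still loses a derivative. Its effect is to multiply the $n$-th mode by
\[
\exp\Big(-\frac{i\pi n}{2L^2}\int_0^t\!\!\int_0^L\eta\,dx\,dt'\Big).
\]
This factor destroys uniform continuity, but it preserves norms, and so it does not affect stability.

The quadratic change is a normal form in the sense of Shatah \cite{S}, in the version used for the periodic KdV equation by Babin, Ilyin and Titi \cite{BIT}. On the circle the mean is conserved and is removed by a translation \cite{Bo}, and modes interact only when $k=n+m$. In our problem the mean varies, and the boundary couples all triples of modes, including nearly resonant ones. The linear change is of the kind used in Fredholm backstepping \cite{CL,GHXZ,HL} and in Riesz basis assignment \cite{XS}.

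Section \ref{sec2} develops the normal form under four hypotheses (H1)--(H4). Section \ref{sec3} contains the spectral analysis and the proof of (H1), and Section \ref{sec4} checks (H2)--(H4). The four theorems are proved in Section \ref{sec5}, and Section \ref{sec6} gathers some comments. A trilinear estimate is postponed to Appendix \ref{app}.

\section{The normal form approach}\label{sec2}

\subsection{Abstract framework}
In this section $(\lambda_n)_{n\in I}$ is any odd nondecreasing sequence such that, as $n\to+\infty$,
\begin{equation}\label{freq}
\lambda_n=\xi_n^3-\xi_n,\qquad \xi_n=\pi n/L+O(1),\qquad \xi_{n+1}-\xi_n\to\pi/L .
\end{equation}
We put $\xi_{-n}=-\xi_n$. Since $\lambda_{n+1}-\lambda_n\approx n^2$ for large $n$, there is $n_*$ such that
\begin{equation}\label{gap}
|\lambda_j-\lambda_n|\approx|j-n|\max(|j|,|n|)^2\quad\text{if }\max(|j|,|n|)\ge n_* .
\end{equation}
Let $H_\sigma$ be the space of sequences $(z_n)_{n\in I}$ in $\C^d$ with $\|z\|_\sigma^2=\sum\jp n^{2\sigma}|z_n|^2<\infty$. Only Section \ref{seccontrol} needs $d>1$. A sequence is \textit{real} if $z_{-n}=\overline{z_n}$. Set
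\[
(Az)_n=i\lambda_nz_n,\qquad (Dz)_n=inz_n,\qquad G(\theta)=e^{\theta D}\quad(\theta\in\R).
\]
The group $G$ is unitary and strongly continuous on each $H_\sigma$, and
\begin{equation}\label{holder}
\|(G(\theta)-1)z\|_\sigma\le2|\theta|^\delta\|z\|_{\sigma+\delta},\qquad0\le\delta\le1.
\end{equation}
We study the real solutions of
\begin{equation}\label{abs}
\dot z=(A+S)z+\Gamma(z,z),\qquad \Gamma(z,z')_k=\sum_{n,m}\gamma_{knm}(z_n,z'_m),
\end{equation}
the equation being understood for each coefficient. Here $S$ is linear, $\Gamma$ is symmetric and bilinear, and both preserve real sequences. With
\[
W(k,n,m)=\sum_{\pm,\pm}\jp{k\pm n\pm m}^{-1},
\]
the hypotheses read as follows.
\begin{enumerate}
\item[(H1)] $S=S_0+E$, where $S_0$ is bounded on every $H_\sigma$ and commutes with $G$, and $E:H_\sigma\to H_{\sigma'}$ is bounded for all $\sigma\in\R$ and $\sigma'<3/2$.
\item[(H2)] $\Gamma:H_\sigma\times H_s\to H_{\sigma-1}$ is bounded for all $s\in(1/2,3/2)$ and $\sigma\in\{s-1,s\}$.
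\item[(H3)] $|\gamma_{knm}|\le C\jp kW(k,n,m)$.
\item[(H4)] There is a real linear form $\mm(z)=\sum\mm_m(z_m)$ with $|\mm_m|\le C\jp m^{-1}$ and
\[
|2\gamma_{kkm}(u,v)-ik\,\mm_m(v)u|\le C|u||v|\qquad(|m|\le|k|,\ u,v\in\C^d).
\]
\end{enumerate}
Since $s>1/2$, we have $H_s\subset\ell^1$ and $\mm$ is bounded on $H_{s-1}$. The \textit{phase} of a solution is
\[
\theta(t)=\int_0^t\mm(z(t'))\,dt'.
\]
We fix from now on $0<\delta<\min(1/2,\,3/2-s)$.

\begin{thm}\label{absthm}
Assume (H1)--(H4).
\begin{enumerate}
\item[(i)] For every $\rho>0$ there is $\tau>0$ such that each real $z_0$ with $\|z_0\|_s\le\rho$ gives a unique solution $z\in C([-\tau,\tau];H_s)$ of \eqref{abs}. It depends continuously on $z_0$, and two such solutions satisfy
\begin{equation}\label{lip}
\|z(t)-\tilde z(t)\|_{s-1}\le C\|z_0-\tilde z_0\|_{s-1},\qquad|t|\le\tau.
\end{equation}
\item[(ii)] Given any $\tau>0$, the conclusions of (i) hold if $\rho$ is small enough. In that case, for $|t|\le\tau$, we have $\|z(t)\|_s+|\theta(t)|\le C\|z_0\|_s$ and
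\begin{equation}\label{approx}
\big\|z(t)-G(\theta(t))e^{t(A+S)}z_0\big\|_s\le C\|z_0\|_s^{1+\delta}.
\end{equation}
\end{enumerate}
\end{thm}

\subsection{The normal form}
For $\mathbf n=(n_1,n_2,n_3)\in I^3$ let $|\mathbf n|=\max_l|n_l|$ and $\Omega=\lambda_{n_1}+\lambda_{n_2}+\lambda_{n_3}$. Using \eqref{gap}, fix $c_0>0$ with $|\lambda_j-\lambda_n|>2c_0n^2$ for $j\ne n$, $|n|\ge n_*$. Given a large integer $N_0$, we call $\mathbf n$
\begin{itemize}
\item \textit{low} if $|\mathbf n|\le N_0$;
\item \textit{paired} if it is not low and two entries of modulus $|\mathbf n|$ are opposite;
\item \textit{resonant} if it is neither low nor paired and $|\Omega|\le c_0\min_l n_l^2$;
\item \textit{nonresonant} otherwise.
\end{itemize}
These classes and $W$ are invariant under permutations and under $\mathbf n\mapsto-\mathbf n$. The next estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{tri}
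Suppose that $\sigma_1+\sigma_2+\sigma_3>-1/2$, that $\sigma_j+\sigma_l\ge-1$ for $j\ne l$, and that each $\sigma_l>-5/2$. Then, uniformly for large $N_0$,
\[
\sum_{\rm res}W(\mathbf n)\prod_{l=1}^3|x^l_{n_l}|
+\sum_{\rm nonres}\frac{|\mathbf n|\,W(\mathbf n)}{|\Omega|}\prod_{l=1}^3|x^l_{n_l}|
\le C\prod_{l=1}^3\|x^l\|_{\sigma_l}.
\]
\end{lemma}

\begin{prop}\label{nf}
Assume (H1)--(H4) and let $\rho>0$. There are a real symmetric bilinear map $\Phi$ and a real map $R$ on $H_s$, with $R(0)=0$, such that
\begin{equation}\label{nfest}
\|\Phi(z,z)-\Phi(\tilde z,\tilde z)\|_\sigma\le\frac{\eps}{3\rho}\|z-\tilde z\|_\sigma,\qquad
\|R(z)-R(\tilde z)\|_\sigma\le C_\rho\,\eps\|z-\tilde z\|_\sigma
\end{equation}
for $\|z\|_s,\|\tilde z\|_s\le\eps\le\rho$ and $\sigma\in\{s-1,s\}$. If $z$ is a solution of \eqref{abs} which is bounded in $H_s$, then $Z=z-\Phi(z,z)$ satisfies
\begin{equation}\label{nfeq}
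\dot Z=\big(A+S+\mm(z)D\big)Z+R(z).
\end{equation}
\end{prop}

\begin{proof}
Classify the terms of $\Gamma$ according to the triple $(-k,n,m)$, so that $\Omega=\lambda_n+\lambda_m-\lambda_k$. Lemma \ref{tri} applies to the exponents $(-\sigma-1,\sigma,s)$. Let $\Gamma_{\rm nr}$ be the nonresonant part, and define $\Gamma_\flat$ by
\[
\Gamma(z,z')=\Gamma_{\rm nr}(z,z')+\tfrac12\big(\mm(z')Dz+\mm(z)Dz'\big)+\Gamma_\flat(z,z').
\]

\textit{Step 1: $\Gamma_\flat:H_\sigma\times H_s\to H_\sigma$ is bounded.} There are finitely many low terms. The resonant part is bounded by (H3), Lemma \ref{tri} and duality. It remains to consider the paired part minus the terms containing $\mm$. By (H3) and (H4) its coefficients are at most a constant, depending on $N_0$, times
\[
\mathbf 1_{k=n}\min\Big(1,\frac{\jp k}{\jp m}\Big)+\mathbf 1_{k=m}\min\Big(1,\frac{\jp k}{\jp n}\Big)+\mathbf 1_{n=-m,\ |k|\le|n|}.
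\]
Here we used $W(k,n,\pm n)\le4\jp k^{-1}$ for $|k|\le|n|$, which also covers the case $k=n=m$. Since $\min(1,x)\le x^{s-\sigma}$ and $s+\sigma>0$, the $k$-th component of this part is bounded by a constant times
\[
|z_k|\,\|z'\|_s+\jp k^{s-\sigma}|z'_k|\,\|z\|_\sigma+\jp k^{-s-\sigma}\|z\|_\sigma\|z'\|_s .
\]
As $s>1/2$, this sequence has $H_\sigma$ norm at most $C\|z\|_\sigma\|z'\|_s$.

\textit{Step 2: the maps $\Phi$ and $R$.} Set
\[
\Phi(z,z')_k=\sum_{\rm nonres}\frac{\gamma_{knm}(z_n,z'_m)}{i\Omega}.
\]
The factor $|\mathbf n|$ in Lemma \ref{tri} dominates each of $\jp k$, $\jp n$, $\jp m$ and $N_0$. Hence the series converges absolutely and defines bounded maps
\begin{equation}\label{Phi}
H_\sigma\times H_s\to H_{\sigma+1},\qquad H_{\sigma-1}\times H_s\to H_\sigma,\qquad H_\sigma\times H_{s-1}\to H_\sigma,
\end{equation}
and $\|\Phi(z,z')\|_\sigma\le CN_0^{-1}\|z\|_\sigma\|z'\|_s$. A large $N_0$ gives the first inequality in \eqref{nfest}. Put
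\[
R(z)=\Gamma_\flat(z,z)+\big(S+\mm(z)D\big)\Phi(z,z)-2\Phi\big(Sz+\Gamma(z,z),z\big).
\]
Each term comes from a bilinear or trilinear map. By Step 1, (H1), (H2) and \eqref{Phi}, each such map is bounded into $H_\sigma$ when any one argument is in $H_\sigma$ and the others are in $H_s$. This gives the second inequality.

\textit{Step 3: the equation.} The function $g=Sz+\Gamma(z,z)$ is bounded in $H_{s-1}$, and
\[
\frac d{dt}\gamma_{knm}(z_n,z_m)=i(\lambda_k+\Omega)\gamma_{knm}(z_n,z_m)+\gamma_{knm}(g_n,z_m)+\gamma_{knm}(z_n,g_m).
\]
Fix $k$, divide by $i\Omega$ and sum over the nonresonant $(n,m)$. The sums of absolute values are bounded uniformly in time, by Step 2 and because $|\gamma_{knm}|\le C\jp k$ and $H_s\subset\ell^1$. Fubini's theorem gives
\[
\frac d{dt}\Phi(z,z)=A\Phi(z,z)+\Gamma_{\rm nr}(z,z)+2\Phi(g,z).
\]
Subtracting this from \eqref{abs} yields \eqref{nfeq}.
\end{proof}

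\subsection{Proof of Theorem \ref{absthm}}
On the ball where \eqref{nfest} holds, we have
\begin{equation}\label{bilip}
\tfrac23\|z-\tilde z\|_\sigma\le\|Z-\tilde Z\|_\sigma\le\tfrac43\|z-\tilde z\|_\sigma .
\end{equation}
With the unitary operators $U(t,t')=e^{(t-t')A}G(\theta(t)-\theta(t'))$, equation \eqref{nfeq} becomes
\begin{equation}\label{duh}
Z(t)=U(t,0)Z(0)+\int_0^tU(t,t')h(t')\,dt',\qquad h=SZ+R(z).
\end{equation}

\textit{Existence.} Use Proposition \ref{nf} with radius $4\rho$. Project \eqref{abs} and the datum onto the modes $|n|\le M$. The projection has norm one and commutes with $A$ and $D$. Thus the resulting ordinary differential equation has the same normal form, with $S,\Gamma,\Gamma_\flat,\Phi$ composed with the projection, and with the same bounds. By \eqref{bilip} and \eqref{duh}, its solution satisfies $\|z^M(t)\|_s\le2\rho+C_\rho|t|$ as long as its norm is at most $4\rho$.

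Hence, on an interval $[-\tau,\tau]$ independent of $M$, the $z^M$ are bounded by $4\rho$ in $H_s$ and uniformly Lipschitz in $H_{s-3}$. A subsequence converges in $C([-\tau,\tau];H_{s'})$, where $1/2<s'<s$. By (H2) the limit $z$ solves \eqref{abs}. It is bounded and weakly continuous in $H_s$, so \eqref{duh} holds and shows that $Z$ is continuous in $H_s$. By \eqref{bilip}, so is $z$.

\textit{Uniqueness.} For two solutions in a common ball,
\begin{equation}\label{diff}
\frac d{dt}(Z-\tilde Z)=\big(A+\mm(z)D\big)(Z-\tilde Z)+\mm(z-\tilde z)D\tilde Z+h-\tilde h .
\end{equation}
The $H_{s-1}$ norm of $\mm(z-\tilde z)D\tilde Z+h-\tilde h$ is at most $C\|Z-\tilde Z\|_{s-1}$. Gronwall's lemma gives \eqref{lip}.

\textit{Continuous dependence.} Let $z_0^j\to z_0$ in $H_s$. By \eqref{lip}, $\theta^j\to\theta$ uniformly. The strong continuity of $G$ and dominated convergence show that
\[
\eps_j=\|Z^j(0)-Z(0)\|_s+\sup_t\|(U^j-U)(t,0)Z(0)\|_s+\int_{-\tau}^\tau\sup_t\|(U^j-U)(t,t')h(t')\|_s\,dt'
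\]
tends to zero. By \eqref{duh},
\begin{equation}\label{cont}
\|Z^j(t)-Z(t)\|_s\le\eps_j+\Big|\int_0^t\|h^j-h\|_s\,dt'\Big| .
\end{equation}
Since $\|h^j-h\|_s\le C\|Z^j-Z\|_s$, Gronwall's lemma completes the proof of (i).

\textit{Small data.} Use Proposition \ref{nf} with radius $1$. In the unit ball $\|h\|_s\le C\|Z\|_s$, so $\|z(t)\|_s\le2e^{C|t|}\|z_0\|_s$. Small solutions therefore extend to $[-\tau,\tau]$ with the stated bounds. As long as $\|z\|_s\le1$, the function $Y=G(-\theta)Z$ is a mild solution of
\begin{equation}\label{Y}
\dot Y=(A+S)Y+h_1,\qquad \|h_1\|_s\le C\big(|\theta|^\delta+\|z\|_s\big)\|z\|_s .
\end{equation}
Indeed $h_1=(G(-\theta)EG(\theta)-E)Y+G(-\theta)R(z)$, and the bound follows from (H1), \eqref{holder} and \eqref{nfest}. Duhamel's formula and $\|Z-z\|_s\le\|z\|_s^2$ give \eqref{approx}. \qed

\section{Preliminaries}\label{sec3}

We return to the Boussinesq system and identify $y$ with the sequence $y_n=(y,e_n)$. Let $b_n=\overline{B^*e_n}\in\C^6$, so that $(Bf)_n=b_n\cdot f$. Integration by parts gives
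\begin{equation}\label{green}
(\cA y,e_n)=i\lambda_ny_n+b_n\cdot\tr y,\qquad y\in H^3 .
\end{equation}

\subsection{Behavior of the eigenfunctions}
Asymptotics for the eigenvalues and for some of the traces appear in \cite{CPR,CCG}. We need the shape of the eigenfunctions as well, so we give a direct proof. Let $v_\pm=(1,\pm1)$.

\begin{prop}\label{eig}
The eigenvalues satisfy \eqref{freq}. For large $|n|$ we have $|b_n^p|\approx|n|^{r_p}$ for every $p$, and
\begin{equation}\label{shape}
e_n=a_ne^{i\xi_nx}v_+-\overline{a_n}e^{-i\xi_nx}v_-+\varrho_n,\qquad|a_n|^2=\frac1{4L}+O(|n|^{-1}),
\end{equation}
where $|\varrho_n^{(j)}(x)|\le C|n|^je^{-c|n|\min(x,L-x)}$ for $j=0,1,2$.
\end{prop}

\begin{proof}
Let $\lambda=\xi^3-\xi$ with $\xi>0$ large, and $\kappa=(3\xi^2/4-1)^{1/2}$. The characteristic roots of $u'''+u'+i\lambda u=0$ are $i\xi$ and $-i\xi/2\pm\kappa$. The solutions vanishing at $0$ and $L$ are therefore the multiples of
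\[
u_\xi(x)=e^{i\xi x}-e^{-i\xi x/2}\,\frac{\sinh\kappa(L-x)+e^{3i\xi L/2}\sinh\kappa x}{\sinh\kappa L}.
\]
This formula gives $u_\xi(L-x)=e^{i\xi L}\overline{u_\xi(x)}$ and
\[
u_\xi'(0)\sim\sqrt3\,\xi e^{i\pi/3},\qquad \partial_\xi\big(u_\xi'(0)\big)=O(1),\qquad u_\xi''(0)\sim-\sqrt3\,\xi^2e^{i\pi/6}.
\]
So $\vartheta(\xi)=\arg u_\xi'(0)$ satisfies $\vartheta\to\pi/3$ and $\vartheta'\to0$. Put $u=e^{-i\vartheta}u_\xi$. Then $u'(0)>0$ and $u(L-x)=e^{i(\xi L-2\vartheta)}\overline{u(x)}$.

If $Ay=i\lambda y$, then $\eta+w=c_1u$ and $\eta-w=c_2\overline u$. The condition $\eta'(0)=0$ means $c_2=-c_1$, that is, $y=c_1(i\im u,\re u)$. The last condition $w'(L)=0$ becomes $\cos(\xi L-2\vartheta(\xi))=0$. Thus the large eigenvalues are simple and satisfy \eqref{freq}. Since $\int_0^L|u|^2=L+O(\xi^{-1})$, we get \eqref{shape}, choosing $c_1>0$; this choice of phases affects none of our definitions. Negative indices follow by conjugation.

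Finally, $u'(0)\sim\sqrt3\xi$, and both the real and the imaginary part of $u''(0)\sim-\sqrt3\xi^2e^{-i\pi/6}$ have size $\xi^2$. This gives the three traces at $0$. Those at $L$ follow from $u(L-x)=\pm i\overline{u(x)}$.
\end{proof}

\subsection{The spaces $H_\sigma$}
We have $H_0=L^2$, $H_3=D(A)$ and $H_{-3}=D(A)'$. Let $0\le\sigma<3/2$, $\sigma\ne1/2$. Interpolating the inclusions $H^3_0\subset D(A)\subset H^3$ with $L^2$ gives $H_0^\sigma\subset H_\sigma\subset H^\sigma$; see \cite[Chapter 1, Sections 9--12]{LM}. The space $D(A)$ is dense in $H_\sigma$ and contained in $H_0^\sigma$, so $H_\sigma=H^\sigma_0$. Hence, using duality for negative indices,
\begin{equation}\label{spaces}
H_\sigma=H^\sigma\quad(|\sigma|<\tfrac12),\qquad
H_\sigma=\{y\in H^\sigma:y(0)=y(L)=0\}\quad(\tfrac12<\sigma<\tfrac32).
\end{equation}
Fix pairs of real polynomials $\ell_1,\dots,\ell_6$ such that $(\tr\ell_p)_p$ is the canonical basis of $\R^6$. For $g\in\C^6$ let $\ell g=\sum_{p\ge3}g^p\ell_p$ be the lifting of its Dirichlet part. By \eqref{green}, smooth functions have coefficients $O(\jp j^{-1})$, and
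\begin{equation}\label{lift}
(\ell_p)_j=-\frac{b_j^p}{i\lambda_j}+O(|j|^{-3}),\qquad|j|\ge n_* .
\end{equation}

\subsection{Hypothesis (H1)}
We now remove the feedback from the boundary conditions.

\begin{prop}\label{lin}
Let $F$ be admissible. There are real operators $T=1+K$ and $S$ with the following properties, where $K_{jn}=(Ke_n,e_j)$ and $g_n=FTe_n$.
\begin{enumerate}
\item[(i)] We have $|g_n^p|\lesssim\jp n^{-r_p}$ and, for every $s\in(1/2,3/2)$,
\begin{equation}\label{K}
|K_{jn}|\lesssim\frac{\jp j}{\jp n^2(\jp j+\jp n)\jp{j-n}},\qquad
\|Ke_n-\ell g_n\|_s\lesssim\jp n^{s-2}.
\end{equation}
\item[(ii)] $T$ is an isomorphism of $H_\sigma$ for $-3\le\sigma<1/2$, and from $H_s$ onto $X_F^s$.
\item[(iii)] $(A+BF)T=T(A+S)$ on $H_0$. The operator $S$ satisfies (H1), and $(A+S)e_n=\mu_ne_n$ with $\mu_n=i\lambda_n+O(1)$ for large $|n|$.
\end{enumerate}
If $L$ is noncritical for $P$, then $F_\omega$ is well defined and admissible, and for $F=F_\omega$ one can take
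\begin{equation}\label{Tgram}
S=-2\omega,\qquad T=2\omega\Lambda_\omega\Pi,\qquad g_n=-2\omega B_P^*\Pi e_n,\qquad\text{where }\Pi e_n=|B_P^*e_n|^{-2}e_n .
\end{equation}
\end{prop}

\begin{proof}
\textit{Step 1: the columns of $K$.} Suppose that $g_n\in\C^6$ satisfies $|g_n^p|\lesssim\jp n^{-r_p}$, and set
\begin{equation}\label{col}
\mu_n=i\lambda_n+b_n\cdot g_n,\qquad K_{nn}=0,\qquad K_{jn}=\frac{b_j\cdot g_n}{\mu_n-i\lambda_j}\quad(j\ne n).
\end{equation}
Note that $b_n\cdot g_n=O(1)$. If $|n|$ is large, or if $b_n\cdot g_n=-2\omega$, then \eqref{gap} gives
\[
|\mu_n-i\lambda_j|\gtrsim\jp{j-n}(\jp j+\jp n)^2\qquad(j\ne n).
\]
As $|b_j\cdot g_n|\lesssim\jp j(\jp j+\jp n)\jp n^{-2}$, the first bound in \eqref{K} follows.

For $|j|\le2|n|+n_*$, the $j$-th coefficient of $Ke_n-\ell g_n$ is $O(\jp n^{-2}(\jp{j-n}^{-1}+\jp j^{-1}))$. For larger $|j|$ it is $O(\jp n^{-1}j^{-2})$. This is immediate for the terms with $p=1,2$. For $p\ge3$ it follows from \eqref{lift} and
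\[
(\mu_n-i\lambda_j)^{-1}+(i\lambda_j)^{-1}=O(\jp n^3j^{-6}).
\]
Since $s<3/2$, summation gives the second bound in \eqref{K}. Moreover, by \eqref{col},
\begin{equation}\label{eigvec}
ATe_n+Bg_n=\mu_nTe_n\quad\text{in }H_{-3}.
\end{equation}

\textit{Step 2: if (i) holds and $T$ is injective on $H_0$, then (ii) holds.} The first bound in \eqref{K} has size $\jp n^{-2}\jp{j-n}^{-1}$, $\jp n^{-2}\jp j^{-1}$ and $\jp j\jp n^{-4}$ in the regions $\jp j\approx\jp n$, $\jp j\gg\jp n$ and $\jp j\ll\jp n$, respectively. Thus $\sum(\jp j/\jp n)^{2\sigma}|K_{jn}|^2<\infty$ for $-7/2<\sigma<1/2$, and $T$ is Fredholm of index zero on these $H_\sigma$. It is injective for $\sigma\ge0$. It is then onto $H_0$, so it has dense range for $\sigma<0$. Hence it is invertible on all these spaces. This part uses only the first bound in \eqref{K}.

By the second bound and the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
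K-\ell FT:H_{s-1}\to H_s\quad\text{is bounded}.
\end{equation}
Here $F$ is bounded on $H_{s-1}$ by admissibility. If $y=Tz$ with $z\in H_{s-1}$, then $y-\ell Fy=z+(K-\ell FT)z$. By \eqref{spaces}, $y\in X^s_F$ if and only if $z\in H_s$, and the norms are equivalent.

\textit{Step 3: a general feedback.} For large $|n|$ we look for $g_n$ in the compact convex set $\{|g^p|\le2C_F\jp n^{-r_p}\}$ such that
\[
g_n=Fe_n+\sum_{j\ne n}K_{jn}Fe_j,
\]
with $K_{jn}$ given by \eqref{col}. The series is continuous in $g_n$. By Step 1 it is bounded by
\[
C\jp n^{-2}\sum_j(\jp j+\jp n)^{-1}\jp{j-n}^{-1}\le C\jp n^{-5/2}.
\]
Brouwer's theorem gives a solution for $|n|>n_0$, and we may take $g_{-n}=\overline{g_n}$. Then $FTe_n=g_n$. As $\|Ke_n\|_0\lesssim\jp n^{-2}$, we may also assume $\sum_{|n|>n_0}\|Ke_n\|_0^2<1/4$.

For the remaining columns, consider the smooth functions $\phi$ such that
\begin{equation}\label{compat}
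\tr\phi=F\phi,\qquad(\tr\cA\phi)^p=F^p\cA\phi\quad(p\ge3).
\end{equation}
They are dense in $L^2$. Otherwise a nontrivial combination of these ten linear forms would be continuous in $L^2$. Modulo forms continuous in $H^3$, the last four are the four boundary values of $\phi'''$ up to sign, so they cannot occur. Modulo forms continuous in $L^2$, the first six are independent traces, so they cannot occur either.

For $|n|\le n_0$ choose $Te_n=\phi_n$ satisfying \eqref{compat}, with $\phi_{-n}=\overline{\phi_n}$ and $\sum\|\phi_n-e_n\|_0^2<1/4$. These finitely many columns satisfy (i), since $Ke_n-\ell F\phi_n$ is smooth and vanishes at both ends. Now $\|K\|_{H_0\to H_0}<1$, and Step 2 gives (ii). Define
\[
Se_n=(\mu_n-i\lambda_n)e_n\quad(|n|>n_0),\qquad Se_n=T^{-1}\cA\phi_n-i\lambda_ne_n\quad(|n|\le n_0).
\]
By \eqref{compat}, $\cA\phi_n\in X_F^s$ for every $s\in(1/2,3/2)$, so $Se_n\in H_s$. This proves (H1), with $E$ formed by the columns $|n|\le n_0$. The identity in (iii) holds on each $e_n$ by \eqref{eigvec} and \eqref{green}. It extends to $H_0$ because both sides are bounded from $H_0$ to $H_{-3}$.

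\textit{Step 4: the Gramian feedback.} Noncriticality and Proposition \ref{eig} give $|B_P^*e_n|\approx\jp n^r$ for all $n$, where $r=\max_{p\in P}r_p$. So Step 1 applies to the vectors $g_n$ in \eqref{Tgram}, with $\mu_n=i\lambda_n-2\omega$. Since
\[
(\Lambda_\omega e_n,e_j)=\frac{b_j\cdot B_P^*e_n}{2\omega+i(\lambda_j-\lambda_n)},
\]
the resulting operator is $T=2\omega\Lambda_\omega\Pi$.

Let $z\in H_0$ with $Tz=0$. The series $B_P^*e^{tA}\Pi z=\sum z_ne^{i\lambda_nt}B_P^*\Pi e_n$ converges absolutely, and
\[
0=(Tz,\Pi z)=2\omega\int_0^\infty e^{-2\omega t}|B_P^*e^{tA}\Pi z|^2dt .
\]
Taking time averages against $e^{-i\lambda_nt}$, we see that $B_P^*$ annihilates the projection of $\Pi z$ on each eigenspace. By noncriticality, $z=0$.

By the first part of Step 2, $T$ is invertible. Hence $\Lambda_\omega$ is an isomorphism from $H_r$ onto $H_{-r}$, which is the setting of \cite{U,CCG}, and also from $H_{2r}$ onto $H_0$. Thus $F_\omega=-2\omega B_P^*\Pi T^{-1}$ is bounded on $H_0$, and $F_\omega Te_n=g_n$. It is admissible because $F_\omega e_n=g_n-F_\omega Ke_n=g_n+O(\jp n^{-2})$. Step 2 and \eqref{eigvec} now give (ii) and (iii).
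\end{proof}

\section{Proof of hypotheses (H2), (H3) and (H4)}\label{sec4}

By Proposition \ref{lin}, $y=Tz$ is a solution of the closed loop, continuous in $X_F^s$, if and only if $z$ is continuous in $H_s$ and solves \eqref{abs} with
\[
\Gamma(z,z')=T^{-1}Q(Tz,Tz').
\]
We check the remaining hypotheses for this map, with
\begin{equation}\label{mean}
\mm(z)=-\frac{\pi}{2L^2}\int_0^L\eta\,dx,\qquad(\eta,w)=Tz .
\end{equation}

\subsection{Proof of (H2)}
Multiplication is bounded from $H^\sigma\times H^s$ to $H^\sigma$ for $\sigma\in\{s-1,s\}$, and $\partial_x$ is bounded from $H^{s'}$ to $H^{s'-1}$ for $1/2<s'<3/2$. By \eqref{spaces}, $Q=-\partial_xq$ maps $H^s\times H^s$ into $H_{s-1}$. Also,
\[
|(Q(y,\tilde y),e)|\lesssim\|q(y,\tilde y)\|_{H^{s-1}}\|e'\|_{H^{1-s}}\lesssim\|y\|_{H^{s-1}}\|\tilde y\|_{H^s}\|e\|_{2-s}.
\]
So $Q:H^\sigma\times H^s\to H_{\sigma-1}$ is bounded in both cases, and (H2) follows from Proposition \ref{lin}(ii).

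\subsection{Proof of (H3)}
Let $\phi_n=Te_n$. By \eqref{K} with $s=1$, we have $\|\phi_n-e_n\|_{H^1}\lesssim\jp n^{-1}$. By \eqref{shape}, each of $\phi_n$ and $e_n'/\jp n$ is then a combination of $e^{\pm i\xi_nx}$ with bounded coefficients, plus a remainder $\varrho$ such that
\begin{equation}\label{rem}
\|\varrho\|_{L^\infty}+\|\varrho'\|_{L^1}+\jp n\|\varrho\|_{L^1}\le C .
\end{equation}
For small $|n|$ we regard the whole function as a remainder. Expand accordingly
\[
c_{knm}=(Q(\phi_n,\phi_m),e_k)=\int_0^Lq(\phi_n,\phi_m)\cdot\overline{e_k'}\,dx .
\]
Each term of $c_{knm}/\jp k$ is the integral of $e^{i\Xi x}$ times a product of remainders, where $\Xi$ is a signed sum of the frequencies of the other factors. Let $N$ be the largest value of $\jp\cdot$ among the indices of the remainders, with $N=1$ if there are none. The integral is $O(N^{-1})$ by \eqref{rem}, and it is $O(\jp\Xi^{-1})$ by one integration by parts. By \eqref{freq}, $\jp{k\pm n\pm m}\lesssim\jp\Xi+N$ for suitable signs. Therefore
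\begin{equation}\label{c}
|c_{knm}|\lesssim\jp kW(k,n,m).
\end{equation}

Next, $T^{-1}=1-KT^{-1}$, and \eqref{K} gives $\sup_k|(Kz)_k|\lesssim\|z\|_{-2}$. As $T^{-1}$ is bounded on $H_{-2}$,
\begin{equation}\label{gc}
|\gamma_{knm}-c_{knm}|\lesssim\|Q(\phi_n,\phi_m)\|_{-2}\lesssim\Big(\sum_j\frac{W(j,n,m)^2}{\jp j^2}\Big)^{1/2}\lesssim W(0,n,m).
\end{equation}
Since $W(0,n,m)\le\jp kW(k,n,m)$, hypothesis (H3) follows.

\subsection{Proof of (H4)}
The bound $|\mm(e_m)|\lesssim\jp m^{-1}$ follows from the decomposition of $\phi_m$. Let $|m|\le|k|$; we may assume that $|k|$ is large. In $c_{kkm}$, the terms containing a remainder of index $k$ are $O(1)$. So are the terms in which the two exponentials of index $k$ combine into $e^{\pm2i\xi_kx}$, since there $|\Xi|\gtrsim|k|$. What is left is
\[
-i\xi_k|a_k|^2\int_0^L\big(q(v_+,\phi_m)\cdot v_+-q(v_-,\phi_m)\cdot v_-\big)\,dx .
\]
For $y=(\eta,w)$ we have $q(v_\pm,y)\cdot v_\pm=w\pm\eta/2$, so the integrand is the first component of $\phi_m$. Moreover $2\xi_k|a_k|^2=\pi k/(2L^2)+O(1)$. Hence
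\begin{equation}\label{cdiag}
2c_{kkm}=ik\,\mm(e_m)+O(1),
\end{equation}
and \eqref{gc} gives (H4). Observe that \eqref{c} and \eqref{cdiag} only use the bound $\|\phi_n-e_n\|_{H^1}\lesssim\jp n^{-1}$. They remain true when the two arguments of $Q$ are taken from different families with this property.

\section{Stabilization and control}\label{sec5}

Theorem \ref{absthm} now applies, and we work with $z=T^{-1}y$. For small solutions we use the normal form with radius $1$.

\subsection{Proof of Theorem \ref{wp}}
Only the failure of uniform continuity remains to be proved. As in \cite{KT}, we let a small low-frequency perturbation shift the phase of a high mode.

Choose a real $g\in H_s$ with $\mm(g)\ne0$; this is possible because $TH_s$ is dense in $L^2$. For small $t>0$,
\[
\beta=\int_0^t\mm(e^{t'(A+S)}g)\,dt'\ne0 .
\]
Let $\theta[z_0]$ denote the phase at time $t$ of the solution with datum $z_0$. By \eqref{approx} and \eqref{holder}, $\theta[ag]=a\beta+O(a^{1+\delta})$ as $a\to0^+$.

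Fix a small $\eps>0$ and let $u_k=\eps\jp k^{-s}(e_k+e_{-k})$. By \eqref{lip}, $\theta[u_k+ag]-\theta[ag]=O(1/k)$, uniformly for small $a\ge0$. Consider the continuous function
\[
a\mapsto k\,\big|\theta[u_k+ag]-\theta[u_k]\big| .
\]
It vanishes at $0$, and its value at $k^{-1/2}$ tends to infinity with $k$. So for large $k$ it equals $\pi$ at some $a(k)\in(0,k^{-1/2})$.

The vector $e^{t(A+S)}u_k$ lies in the span of $e_{\pm k}$ and has norm at least $c\eps$. On this span the two operators $G(\theta)$ differ by the factor $-1$. By \eqref{approx}, the solutions with data $u_k$ and $u_k+a(k)g$ are, at time $t$, at distance at least
\[
2c\eps-C\eps^{1+\delta}-Ca(k)\ge c\eps
\]
for small $\eps$ and large $k$. Their data have norm $O(\eps)$, and the distance between the data tends to zero. \qed

\subsection{Proof of Theorem \ref{lyap}}
The operator $A+S$ on $H_s$ has compact resolvent. Its eigenvalues are those of the problem $\cA y=\mu y$, $\tr y=Fy$. Indeed, if $(A+BF)y=\mu y$ with $y\in L^2$, then $y-\sum_{p=1}^6(F^py)\ell_p\in D(A)$ by \eqref{green}; the converse also follows from \eqref{green}.

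The closed span of the high modes is invariant, $A+S$ is diagonal on it, and the quotient has finite dimension. The eigenvalues of the quotient belong to the spectrum of $A+S$. This triangular form gives, for each $a'>\alpha(F)$,
\begin{equation}\label{growth}
\|e^{t(A+S)}\|_{H_s\to H_s}\le Ce^{a't},\qquad t\ge0 .
\end{equation}
Since $G$ is unitary, \eqref{approx} implies, for every fixed $t$ and small $z_0$,
\begin{equation}\label{norms}
\big|\,\|z(t)\|_s-\|e^{t(A+S)}z_0\|_s\big|\le C_t\|z_0\|_s^{1+\delta}.
\end{equation}

(i) Choose $\tau$ with $\|e^{\tau(A+S)}\|\le\frac12e^{-\nu\tau}$. By \eqref{norms}, small data satisfy $\|z(\tau)\|_s\le e^{-\nu\tau}\|z_0\|_s$. Iterating, and using Theorem \ref{absthm}(ii) between multiples of $\tau$, we obtain \eqref{decay}.

(ii) Apply \eqref{norms} to $z_0=\eps g$, divide by $\eps$ and let $\eps\to0$. This gives $\|e^{t(A+S)}\|\le Ce^{-\nu t}$, whence $\alpha(F)\le-\nu$.

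(iii) We apply the classical instability argument (compare \cite[Section 5.1]{He}) to \eqref{Y}. Choose an eigenvalue with real part $a>0$, and a number $a'$, such that $\alpha(F)<a'<(1+\delta)a$. The real part $g$ of a suitable eigenvector satisfies $ce^{at}\le\|e^{t(A+S)}g\|_s\le e^{at}$. Take $z_0=\eps g$ and put $\rho(t)=\eps e^{at}$. As long as $\|Y\|_s\le2\rho$ and $\rho\le1/4$, we have $\|z\|_s\le3\rho$ and $|\theta|\le C\rho$. Then \eqref{Y} and \eqref{growth} give
\[
\|Y(t)-\eps e^{t(A+S)}g\|_s\le C\eps^2e^{a't}+C\int_0^te^{a'(t-t')}\rho(t')^{1+\delta}dt'\le C\rho(t)^{1+\delta}.
\]
So these bounds persist until $\rho$ reaches a small value $\rho_0$ independent of $\eps$. At that time $\|Y\|_s\ge c\rho_0/2$, and thus $\|z\|_s\ge3c\rho_0/8$. \qed

\subsection{Proof of Theorem \ref{rapid}}
Admissibility was shown in Proposition \ref{lin}, and we take $S=-2\omega$. The function $V(t)=e^{-t(A-2\omega)}Z(t)$ solves
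\begin{equation}\label{V}
\dot V=\mm(z)DV+h,\qquad h=e^{-t(A-2\omega)}R(z),\qquad\|h\|_s\le Ce^{-2\omega t}\|V\|_s^2 .
\end{equation}
The first term preserves the norm, and $e^{-2\omega t}$ is integrable. A continuity argument in both time directions gives $\eps>0$ with the following property: if $\|V(t_0)\|_s\le2\eps$ at some $t_0\ge0$, then the solution extends to $[0,\infty)$ and
\begin{equation}\label{VV}
\|V(t)\|_s\le2\|V(t')\|_s\qquad\text{for all }t,t'\ge0 .
\end{equation}
With \eqref{bilip}, this proves \eqref{two}.

The phase has a limit $\theta(\infty)$, and $h$ is integrable in $H_s$. Hence the formula
\begin{equation}\label{Vint}
V(t)=G(\theta(t)-\theta(t_0))V(t_0)+\int_{t_0}^tG(\theta(t)-\theta(t'))h(t')\,dt'
\end{equation}
shows that $V(\infty)$ exists in $H_s$, and it holds for all $t_0,t\in[0,\infty]$. For $\|z_0\|_s\le\eps$ put
\[
\Psi_0(z_0)=V(\infty)=\lim_{t\to\infty}e^{-t(A-2\omega)}z(t).
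\]
By \eqref{VV}, $\|z(t)\|_s\le3\|\Psi_0(z_0)\|_s$ for $t\geq 0$. Clearly $\Psi_0(z(t))=e^{t(A-2\omega)}\Psi_0(z_0)$ whenever $\|z(t)\|_s\le\eps$.

For two such solutions and $\sigma\in\{s-1,s\}$ we have
\[
|\mm(z-\tilde z)|\le Ce^{-2\omega t}\|V-\tilde V\|_{s-1},\qquad\|h-\tilde h\|_\sigma\le Ce^{-2\omega t}\|V-\tilde V\|_\sigma .
\]
So the arguments based on \eqref{diff} and \eqref{cont} apply to \eqref{V} on $[0,\infty]$, starting from either endpoint, with an integrable weight in Gronwall's lemma. The first gives
\begin{equation}\label{Psilip}
\|\Psi_0(z_0)-\Psi_0(\tilde z_0)\|_{s-1}\approx\|z_0-\tilde z_0\|_{s-1}\gtrsim\sup_{t\ge0}|\theta(t)-\tilde\theta(t)|.
\end{equation}
The second then shows that $z_0^j\to z_0$ in $H_s$ if and only if $\Psi_0(z_0^j)\to\Psi_0(z_0)$ in $H_s$. Thus $\Psi_0$ is a homeomorphism onto its image.

This image contains every real $v$ with $\|v\|_s<\eps/4$. Indeed, let $z^j$ be the solution with $z^j(j)=e^{j(A-2\omega)}v$. By \eqref{bilip} and \eqref{VV}, it exists on $[0,\infty)$ and $\|z^j(0)\|_s\le4\|v\|_s$. Formula \eqref{Vint} with $t_0=j$, $t=\infty$ shows that $\Psi_0(z^j(0))\to v$ in $H_{s-1}$. By \eqref{Psilip}, $z^j(0)$ converges in $H_{s-1}$ to some $z_0$ with $\|z_0\|_s\le\eps$, and $\Psi_0(z_0)=v$.

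The preimage of the ball $\{\|v\|_s<\eps/4\}$ lies in $\{\|z\|_s<3\eps/4\}$. It is therefore open, and it is forward invariant. We let $\mathcal U$ be its image under $T$ and set $\Psi=\Psi_0T^{-1}$.

Finally, suppose that $B_P^*e=0$ for an eigenfunction $e$, and let $F$ be admissible and act through $P$. Then $|(y(t),e)|$ is constant along the linear closed loop. As $X^s_F$ is dense in $L^2$, \eqref{growth} forces $\alpha(F)\ge0$, and Theorem \ref{lyap}(ii) applies. \qed

\subsection{Proof of Theorem \ref{control}}\label{seccontrol}
We use a weighted Gramian control which is rotated by the phase of the solution. Let
\[
\chi(t)=e^{-2t}(1-e^{-2t})(e^{-2t}-e^{-2\tau})=\sum_{l=1}^3c_le^{-2lt}.
\]
This function is positive on $(0,\tau)$ and vanishes at both ends. For $l=1,2,3$ let $F_l$ and $T_l=1+K_l$ be given by \eqref{gram} and \eqref{Tgram} with $\omega=l$.

\textit{Step 1: an extended system.} For $z=(z^{(0)},\dots,z^{(3)})$ put $y=z^{(0)}+\sum_{l=1}^3T_lz^{(l)}$, and define $\mm(z)$ by the integral in \eqref{mean} for this $y$. Consider
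\begin{equation}\label{ext}
\begin{cases}
\dot z^{(0)}=Az^{(0)}+Q(y,y)-\mm(z)\sum_{l=1}^3T_lDz^{(l)},\\
\dot z^{(l)}=(A-2l)z^{(l)}+\mm(z)Dz^{(l)},\qquad l=1,2,3.
\end{cases}
\end{equation}
By Proposition \ref{lin}, $y$ then solves \eqref{sys}--\eqref{bc} with $f=\sum_lF_lT_lz^{(l)}$.

System \eqref{ext} has the form \eqref{abs} with $d=4$. Hypothesis (H1) is clear, and (H2) follows as in Section \ref{sec4}. Before symmetrization, the coefficients of the terms containing $\mm$ are bounded by
\[
C\jp k\jp m^{-1}\jp{k-n}^{-1}\le C\jp kW(k,n,m).
\]
With \eqref{c}, this gives (H3). For (H4), note that the terms $\mm(z)K_lDz^{(l)}$ have bounded coefficients. By \eqref{cdiag}, the component of index $0$ of $2\gamma_{kkm}(u,v)$ is, up to $O(|u||v|)$,
\[
ik\,\mm_m(v)\sum_{l=0}^3u^{(l)}-ik\,\mm_m(v)\sum_{l=1}^3u^{(l)}=ik\,\mm_m(v)u^{(0)} .
\]
The other components have the required form by construction. So Theorem \ref{absthm} applies.

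\textit{Step 2: the linear part.} Set
\[
M(t)=\sum_{l=1}^3\frac{c_l}{2l}e^{-2lt}T_l=\int_t^\infty\chi\,dt'+K(t),\qquad K(t)=\sum_{l=1}^3\frac{c_l}{2l}e^{-2lt}K_l .
\]
By \eqref{Tgram}, $\sum_l\frac{c_l}{2l}e^{-2lt}F_lT_l=-\chi(t)B_P^*\Pi$, which vanishes at $t=0,\tau$. Using \eqref{smooth} with $s+\delta$ in place of $s$, we see that $K(0)$ and $K(\tau)$ are bounded from $H_{s-\delta}$ to $H_{s+\delta}$. Therefore
\[
\mathcal G:=M(0)-e^{-\tau A}M(\tau)e^{\tau A}=\int_0^\tau\chi(t)e^{-tA}B_PB_P^*e^{tA}\Pi\,dt
\]
is the sum of the positive constant $\int_0^\tau\chi$ and a compact operator on $H_s$.

If $\mathcal Gv=0$, pairing with $\Pi v$ shows that $B_P^*e^{tA}\Pi v=0$ on $(0,\tau)$. We recall a consequence of Ingham's theorem \cite{KL}: if distinct real frequencies have gaps tending to infinity, an exponential series with square-summable coefficients can vanish on an interval only if all its coefficients vanish. Grouping equal eigenvalues and using noncriticality, we get $v=0$. Hence $\mathcal G$ is invertible on $H_s$.

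\textit{Step 3: the fixed point.} Let $v$ be real with $\|v\|_s\le\eps$, and let $\|y_0\|_s,\|y_1\|_s\le\eps^2$, with $\eps$ small. Solve \eqref{ext} on $[0,\tau]$ with
\[
z^{(0)}(0)=y_0-M(0)v,\qquad z^{(l)}(0)=\frac{c_l}{2l}v .
\]
The last three equations can be integrated, and $y(t)=z^{(0)}(t)+M(t)G(\theta(t))e^{tA}v$. In particular $y(0)=y_0$ and $y(\tau)\in H_s$. By \eqref{holder}, the commutator of $M(\tau)$ and $G(\theta(\tau))$ has norm $O(\eps^\delta)$ on $H_s$. Together with \eqref{approx}, this gives
\[
y(\tau)=G(\theta(\tau))e^{\tau A}(y_0-\mathcal Gv)+O(\eps^{1+\delta})\quad\text{in }H_s .
\]
Hence the map
\[
v\mapsto v+\mathcal G^{-1}e^{-\tau A}G(-\theta(\tau))\big(y(\tau)-y_1\big)
\]
takes values of norm $O(\eps^{1+\delta})$, and sends the real ball $\{\|v\|_s\le\eps\}$ into itself. This ball is convex and compact in $H_{s-1}$, and on it convergence in $H_{s-1}$ is weak convergence in $H_s$. The map is continuous for this topology, by \eqref{lip} and the weak continuity of bounded linear operators. Schauder's theorem gives a fixed point, for which $y(\tau)=y_1$. \qed

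\section{Further comments}\label{sec6}
We have shown that, for admissible feedback laws, the linear theory of the KdV--KdV system determines the local exponential stability of the nonlinear one, with no smoothing effect. We close with some remarks on the scope of the results.
\begin{itemize}
\item The conjugacy in Theorem \ref{rapid} cannot be chosen so that both $\Psi$ and $\Psi^{-1}$ are uniformly continuous. Otherwise the flow would be uniformly continuous near $0$, contrary to Theorem \ref{wp}.
\item The restriction $s>1/2$ is used for the resonant triples and for the continuity of the mean elevation on $H_{s-1}$. We do not claim that it is optimal, and we do not reach the energy space $L^2$.
\item At a critical length, Theorem \ref{rapid} only excludes exponential stabilization by admissible linear laws. It says nothing about slower decay, or about nonlinear or time-varying laws.
\item Like \cite[Theorem 1.1]{CPR}, Theorem \ref{control} provides a control together with a trajectory. We have not studied the open-loop problem for arbitrary boundary data.
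\end{itemize}

\appendix
\section{Proof of Lemma \ref{tri}}\label{app}

The assumptions are symmetric, so we may restrict to $|n_1|\ge|n_2|\ge|n_3|$. Write $|x_n^l|=\jp n^{-\sigma_l}X^l_n$ and normalize $\|X^l\|_{\ell^2}=1$. Let $\epsilon=\sigma_1+\sigma_2+\sigma_3+1/2>0$. The triples are neither low nor paired, so
\[
j:=n_1+n_2\ne0,\qquad\Delta:=|\lambda_{n_1}+\lambda_{n_2}|\approx|j|n_1^2,\qquad\Delta>2c_0n_1^2 .
\]
If $|n_2|\approx|n_1|$, the condition $1+\sigma_1+\sigma_2\ge0$ gives
\begin{equation}\label{weight}
\prod_l\jp{n_l}^{-\sigma_l}\lesssim|n_1|\jp{n_3}^{-1/2-\epsilon}.
\end{equation}

\textit{Case 1: $|\Omega|\ge\Delta/2$.} These triples are nonresonant, and $|\mathbf n|W/|\Omega|\lesssim W/(|n_1||j|)$.

If $|n_2|\le|n_1|/4$, this is $O(|n_1|^{-3})$. By the Cauchy--Schwarz inequality it suffices that
\[
\sum_{|n_1|\ge|n_2|\ge|n_3|}\jp{n_1}^{-6-2\sigma_1}\jp{n_2}^{-2\sigma_2}\jp{n_3}^{-2\sigma_3}<\infty .
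\]
Summing in the order $n_1,n_2,n_3$, we need $\sigma_1>-5/2$, $\sigma_1+\sigma_2>-2$ and $\sigma_1+\sigma_2+\sigma_3>-3/2$. All three hold.

If $|n_2|>|n_1|/4$, then by \eqref{weight} the sum is at most
\[
C\sum_{n_3}\jp{n_3}^{-1/2-\epsilon}X^3_{n_3}\sum_{n_1+n_2\ne0}\frac{W(\mathbf n)}{|n_1+n_2|}X^1_{n_1}X^2_{n_2}.
\]
For fixed $n_3$, the row and column sums of the inner kernel are uniformly bounded, by the Cauchy--Schwarz inequality. Schur's test bounds the inner sum, and the outer sum converges.

\textit{Case 2: $|\Omega|<\Delta/2$.} Now $\Delta/2<|\lambda_{n_3}|<3\Delta/2$. Hence $|n_3|^3\approx|j|n_1^2$, and all three indices are large. The signs of $n_1$ and $n_2$ are opposite, since otherwise $\Delta\ge2|\lambda_{n_3}|$. With $\zeta_l=|\xi_{n_l}|$, the mean value theorem gives
\[
(3\zeta_3^2-1)(\zeta_1-\zeta_2)\le\Delta<2(\zeta_3^3-\zeta_3)\le\tfrac23\zeta_3(3\zeta_3^2-1).
\]
So $0\le\zeta_1-\zeta_2<\frac23\zeta_3$, and $|\zeta_1\pm\zeta_2\pm\zeta_3|\ge\zeta_3/3$ for all signs. It follows that $|n_2|\approx|n_1|$ and $W(\mathbf n)\lesssim|n_3|^{-1}$.

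Restrict to dyadic blocks $|n_1|\approx N$, $|n_3|\approx M$, where $N^{2/3}\lesssim M\le N$. In such a block, by \eqref{weight},
\[
1\le|j|\lesssim J:=M^3/N^2,\qquad W(\mathbf n)\prod_l\jp{n_l}^{-\sigma_l}\lesssim NM^{-3/2-\epsilon}.
\]

Consider first the nonresonant triples. For fixed $n_1,n_2$, the values of $\Omega$ have modulus $\gtrsim M^2$, and by \eqref{gap} they are $\gtrsim M^2$ apart. Thus $\sum_{n_3}X^3_{n_3}/|\Omega|\lesssim M^{-2}$. Also $\sum_{|j|\lesssim J}X^1_{n_1}X^2_{n_2}\lesssim J$. The contribution of the block is at most a constant times
\[
N\cdot NM^{-3/2-\epsilon}\cdot M^{-2}J=M^{-1/2-\epsilon}.
\]

For the resonant triples $|\Omega|\lesssim M^2$, so by \eqref{gap} any two entries determine the third up to $O(1)$ choices. A fixed $n_1$ therefore belongs to $O(J)$ triples, among which each value of $n_3$ occurs $O(1)$ times. The sum of $X^3_{n_3}$ over these triples is $O(J^{1/2})$. The same is true for a fixed $n_2$. Using $2X^1X^2\le(X^1)^2+(X^2)^2$, we bound the contribution of the block by a constant times
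\[
NM^{-3/2-\epsilon}J^{1/2}=M^{-\epsilon}.
\]
For each dyadic $M$ there are $O(\log M)$ possible values of $N$, so both contributions are summable. No constant depends on $N_0$. \qed

\end{document}
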